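# Ordinal Ranking under Arbitrary Noise by Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ordinal ranking with convex costs when some optimal ranker is a linear threshold ranker. The input distribution is arbitrary, and the noise may depend arbitrarily on the input. With two ranks, this is the problem of learning halfspaces under Massart noise, where near-optimal learning is intractable under a standard cryptographic assumption. We show that the difficulty is caused by ties. Let $\tau$ be the probability that the observed rank equals the optimal one. We design a polynomial-time boosting approach whose regret under the normalized absolute cost is at most $\min(2\tau,\frac12)+\epsilon$. As the number of ranks grows, this value is optimal among efficient statistical query algorithms. Moreover, only ties on frequent ranks count. Consequently, monotone single-index quantile regression with an atomless response can be solved to Bayes optimality in polynomial time, with no margin, smoothness or density condition.

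## 1 Introduction

In *ordinal ranking*, a learner predicts one of $K$ ordered labels and pays more for predictions that are farther from the observed label. The most common model is the *threshold ranker*, which projects the input onto a line and cuts the line into $K$ intervals. It underlies perceptron ranking [3] and support vector ordinal regression [4].

Li and Lin [2] reduced ordinal ranking to binary classification, and Lin and Li [1] used a reverse reduction to show that the two tasks are equivalent in hardness. They pointed out that the equivalence is qualitative and ignores the sample size and $K$. It also leaves computation aside. If the optimal ranker is a threshold ranker, each binary problem in the reduction has a halfspace as its optimal classifier, but its noise can vary freely with the input. For such Massart noise, one can efficiently reach an error close to the largest noise rate [9, 10]. Approaching the optimal error, however, is hard for statistical query algorithms [11, 12], and for all algorithms under a lattice assumption [13].

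The same model has a long history in statistics, as median regression for binary and ordered responses [5, 6] and as single-index quantile regression [7, 8]. Those estimators rely on non-convex optimization or on nonparametric smoothing in the input space. Efficient algorithms are known under other assumptions. Isotron and its successors [16–18] model the conditional mean through a Lipschitz link. Further approaches require Gaussian inputs [19], a known link with mostly exact labels [20], or an invertible noise matrix [15]. For unordered labels, even a known $3\times3$ noise matrix can make linear classification hard for statistical query algorithms [14].

It is thus natural to ask whether an ordinal problem is really as hard as the binary problems inside it. In this paper, we show that it can be much easier, and we determine by how much. The governing quantity is the probability $\tau$ of a tie between the observed rank and the optimal one. Our algorithm solves all $K-1$ binary problems to regret $2\tau+\epsilon$ with a single threshold ranker, and the factor 2 cannot be improved by efficient statistical query algorithms. To our knowledge, it is the first polynomial-time algorithm that reaches vanishing regret for single-index quantile regression with an unknown monotone link, an arbitrary input distribution and input-dependent noise.

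The main new tool is a technique that we call *bracketing*. It encloses the predicted rank between two cuts, and rescales the inputs using only the examples whose labels fall between them. We combine it with several known ideas. The boosting loop is that of multicalibration [22, 23], which is related to Kalai's boosting of monotone linear functions [21]. The rescaling plays the role of outlier removal and the Forster transform [24, 25], and uses a penalized form of the Student-$t$ scatter objective [26]. The conversion to a single ranker adapts the distillation idea of Chen et al. [10]. The lower bound adapts the small-shift idea of [12, 14].

Section 2 gives the setup and states the main theorem. Section 3 develops the bracketing technique, and Section 4 turns it into an algorithm. We prove the lower bounds in Section 5 and conclude in Section 6.

## 2 Background

### 2.1 Problem Setup

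Inputs are vectors of $B$-bit integers, $\mathbf x\in\mathcal X=\{-2^B,\dots,2^B\}^D$. An example $(\mathbf x,\mathbf c)$ is drawn from an unknown distribution, where $\mathbf c[k]$ is the cost of predicting rank $k\in\{1,\dots,K\}$. Every cost vector is convex in $k$ and satisfies $|\mathbf c[k]-\mathbf c[k+1]|\le1$. The main example is the absolute cost $\mathbf c[k]=|y-k|$ for an observed rank $y$.

A ranker $r$ has expected cost $\pi(r)=\mathbb E\,\mathbf c[r(\mathbf x)]$. It is a *threshold ranker* if it is a non-decreasing function of $\langle\mathbf w,\mathbf x\rangle$ for some $\mathbf w\in\mathbb R^D$. We make one assumption about the distribution.

**Assumption.** Some threshold ranker $r_*$ minimizes $\pi$ among all rankers.

For the absolute cost, this only says that $r_*(\mathbf x)$ is a median of $y$ given $\mathbf x$.

A *statistical query* (SQ) algorithm [27] accesses the distribution by asking for expectations of $[-1,1]$-valued functions, each up to an additive tolerance. It is efficient if its running time and inverse tolerance are polynomial. Averaging over fresh examples turns it into an ordinary polynomial-time algorithm. Running times count arithmetic operations, and reading one entry of $\mathbf c$ is one operation. We write $[\![\cdot]\!]$ for an indicator and $\mathbb E[Z;F]$ for $\mathbb E\big[Z\,[\![F]\!]\big]$.

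### 2.2 Cuts, Ties and the Main Theorem

For each *cut* $k\in\{1,\dots,K-1\}$, let $z_k=\mathbf c[k]-\mathbf c[k+1]$. Up to scale, this is the signed weight of the $k$-th binary example in the reduction of [2]. Set $z_0=1$ and $z_K=-1$. By convexity, $\mathbf z$ lies in
$$\mathcal M=\{\mathbf z:\ 1=z_0\ge z_1\ge\dots\ge z_K=-1\}.$$
Let $g_k(\mathbf x)=\mathbb E[z_k\mid\mathbf x]$. The optimality of $r_*$ means that, almost surely,
$$g_k(\mathbf x)\ge0\ \text{ if } r_*(\mathbf x)>k,\qquad g_k(\mathbf x)\le0\ \text{ if } r_*(\mathbf x)\le k.\tag{1}$$
The regret of $r$ on the $k$-th binary problem is
$$\operatorname{reg}_k(r)=\mathbb E\big[\,|g_k|\,;\ [\![r>k]\!]\ne[\![r_*>k]\!]\,\big]=\mathbb E\big[\max(g_k,0)-g_k[\![r>k]\!]\big].\tag{2}$$
As in [1, Lemma 1], telescoping gives $\pi(r)-\pi(r_*)=\sum_{k=1}^{K-1}\operatorname{reg}_k(r)$.

Define the *tie masses*
$$\tau_i=\tfrac12\,\mathbb E[z_{i-1}-z_i\,;\ r_*=i],\qquad \tau=\sum_{i=1}^K\tau_i .$$
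For the absolute cost, $z_{i-1}-z_i=2[\![y=i]\!]$, and hence $\tau=\Pr[y=r_*(\mathbf x)]$.

**Theorem 1.** *There is an SQ algorithm, with running time and inverse tolerance $\operatorname{poly}(D,B,\log K,1/\epsilon)$, that with probability at least $0.9$ returns a threshold ranker $r$ such that*
$$\operatorname{reg}_k(r)\le\min\Big(2\sum_{i\in H}\tau_i,\ \frac12\Big)+\epsilon\qquad\text{for every cut }k.$$
*Here $H=\{i:\mathbb E[z_{i-1}-z_i]>\delta\}$ for some $\delta=1/\operatorname{poly}(D,B,1/\epsilon)$. In particular,*
$$\frac{\pi(r)-\pi(r_*)}{K-1}\le\min\big(2\tau,\tfrac12\big)+\epsilon .$$

The proof is completed in Section 4.3. Until then, we use only that $\mathbf z\in\mathcal M$ and that a threshold ranker $r_*$ satisfies (1).

We first fix a representation of $r_*$. Let $U=(D+1)!\,2^{(B+1)(D+1)}$, so that $\ln U=\operatorname{poly}(D,B)$.

**Lemma 1.** *There are $\mathbf w$ and $\theta_0<\dots<\theta_K$ with $\|\mathbf w\|\le U$ and $|\theta_k|\le U$ such that the functions $\ell_k(\mathbf x)=\langle\mathbf w,\mathbf x\rangle-\theta_k$ satisfy, on $\mathcal X$,*
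$$r_*>k\iff\ell_k>0,\qquad |\ell_k|\ge\frac1{K+2},\qquad W_i:=\theta_i-\theta_{i-1}\ge\frac1{K+2}.$$

*Proof.* Let $\mathbf w_0$ be a direction that defines $r_*$. For each $\mathbf d\in\mathcal X-\mathcal X$, require $\langle\mathbf w,\mathbf d\rangle\ge1$ if $\langle\mathbf w_0,\mathbf d\rangle>0$, and $\langle\mathbf w,\mathbf d\rangle=0$ if $\langle\mathbf w_0,\mathbf d\rangle=0$. This system is feasible and has a vertex. Clearing denominators in Cramer's rule gives an integer solution $\mathbf w$ with entries at most $D!\,2^{(B+1)D}$ in absolute value.

Thus $r_*$ is a non-decreasing function of the integer $\langle\mathbf w,\mathbf x\rangle\in[-U/2,U/2]$. Let $n_k$ be the largest value of this integer on $\{r_*\le k\}$, or $-U/2-1$ if that set is empty. Take $\theta_k=n_k+\frac{k+1}{K+2}$. ∎

By (1), $g_k\ell_k=|g_k||\ell_k|$ for all $0\le k\le K$.

## 3 Bracketing Technique

Because $g_k\ell_k\ge0$, one may hope that a poor ranker leaves a detectable correlation between $z_k$ and a linear function. The obstacle is that the inputs far from the $k$-th hyperplane may have $g_k=0$. They carry no signal, but can dominate the variance by an exponential factor. We overcome this by letting the labels choose the examples that set the scale.

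### 3.1 Rescaling

Let $n=D+1$ and $\mathbf v=(\mathbf x,1)/U$, so that $\|\mathbf v\|\le1$. For an invertible matrix $A$, define
$$\rho(\mathbf x)=(1+\|A\mathbf v\|^2)^{-1/2}.$$
Then $0<\rho\le1$ and $\|\rho A\mathbf v\|\le1$.

**Lemma 2.** *Let $\Lambda\ge1$ and $0<\kappa\le1$. Given SQ access to a distribution $\mu$ on $\mathcal X$, one can find an invertible $A$, with time and inverse tolerance $\operatorname{poly}(n,\Lambda,\ln\frac1\kappa)$, such that*

*(a) $\mathbb E_\mu[1-\rho]\le5n/\Lambda$;*

*(b) $\|A^{-\top}\mathbf p\|\le6\Lambda\,\mathbb E_\mu\big[\rho\,|\langle\mathbf p,\mathbf v\rangle|\big]+14\kappa\|\mathbf p\|$ for all $\mathbf p\in\mathbb R^n$.*

*Proof.* Define
$$M=\Lambda\,\mathbb E_\mu[\rho^2A\mathbf v\mathbf v^\top A^\top]+\kappa^2AA^\top,$$
$$\Phi=\Lambda\,\mathbb E_\mu\ln(1+\|A\mathbf v\|^2)+\kappa^2\|A\|_F^2-2\ln|\det A|.$$
For a unit vector $\mathbf e$ and $\lambda>0$, consider replacing $A$ by $(I+(\lambda-1)\mathbf e\mathbf e^\top)A$. By concavity of the logarithm, $\Phi$ increases by at most
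$$(\lambda^2-1)\,\mathbf e^\top M\mathbf e-\ln\lambda^2 .$$

Start from $A=I$, and repeatedly estimate $M$ within $\frac1{12}$ in operator norm. If the estimate has an eigenvalue below $\frac14$, update along its eigenvector with $\lambda=2$. If it has one above $4$, update with $\lambda=\frac12$. Either update lowers $\Phi$ by at least $\frac13$.

Initially $\Phi\le\Lambda+n$. Also, $\Phi\ge-2n\ln\frac1\kappa$ always, because $\kappa^2\sigma^2-\ln\sigma^2\ge\ln\kappa^2$ for each singular value $\sigma$ of $A$. Hence the process stops after polynomially many updates, with the spectrum of $M$ in $[\frac16,5]$.

Since $1-\rho\le1-\rho^2=\rho^2\|A\mathbf v\|^2$, taking the trace of $M$ proves (a). For (b), put $\mathbf q=A^{-\top}\mathbf p$. Then
$$\tfrac16\|\mathbf q\|^2\le\Lambda\,\mathbb E_\mu[\rho^2\langle\mathbf p,\mathbf v\rangle^2]+\kappa^2\|\mathbf p\|^2\le5\|\mathbf q\|^2 .$$
The right inequality gives $\kappa\|\mathbf p\|\le\sqrt5\|\mathbf q\|$. We also have $\rho|\langle\mathbf p,\mathbf v\rangle|\le\|\mathbf q\|$. Apply these bounds to one factor of each square in the left inequality, and divide by $\|\mathbf q\|$. ∎

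### 3.2 Regret Bound via Brackets

Fix $\eta\in(0,1)$, and set
$$\Lambda=\frac{20n}{\eta},\qquad\alpha=\frac{\eta^4}{4000n^2},\qquad\kappa=\frac1{28U^2(K+2)}.$$
Let $\mathbf f:\mathcal X\to\mathcal M$ be a predictor of $\mathbf z$. Its *bracket* at $\mathbf x$ is the pair of cuts
$$a=\max\{k:f_k(\mathbf x)\ge\eta\},\qquad b=\min\{k:f_k(\mathbf x)\le-\eta\}.$$
Note that $a<b$. The associated ranker is $r_{\mathbf f}(\mathbf x)=a+1$.

A *cell* is a maximal set of inputs that share $a$, $b$, and the values $\lfloor f_k/\alpha\rfloor$ for $k\in J=\{a,a+1,b-1,b\}$. There are at most $\Gamma=(K+1)^2(4/\alpha)^4$ cells.

Write $\mathbb E_C$ for expectation conditioned on a cell $C$. A function $h:C\to[-1,1]$ *passes* if
$$\big|\mathbb E_C[(z_k-f_k)h]\big|\le\alpha\quad\text{for all }k.$$
Let $\Delta=g_a-g_b\ge0$. If the constant $1$ passes, then $\mathbb E_C\Delta\ge2\eta-2\alpha\ge\eta$. We can then define $\mu_C$ as the input distribution on $C$ reweighted by $\Delta$. For the absolute cost, it is the distribution of $\mathbf x$ given $\mathbf x\in C$ and $a<y\le b$.

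Let $A$ and $\rho$ come from Lemma 2 applied to $\mu_C$. We call $C$ *settled* if $1$, $\rho$, and all coordinates of $\rho A\mathbf v$ pass.

Only a few ranks will matter for each cut. Let
$$N_k=\big\{i:\ \operatorname{dist}(\theta_k,[\theta_{i-1},\theta_i])\le W_i/\eta\big\}.$$

**Lemma 3.** $|N_k|\le2+\frac4\eta\ln\big(2U(K+2)\big)$.

*Proof.* For $i\ge k+2$, the ratios $(\theta_i-\theta_k)/(\theta_{i-1}-\theta_k)$ are at least $1$, and their product is at most $2U(K+2)$. The ratio is at least $1+\eta$ when $i\in N_k$, and $\ln(1+\eta)\ge\eta/2$. The ranks $i\le k-1$ are counted in the same way. This leaves the two ranks $k$ and $k+1$. ∎

The next lemma is the core of the paper.

**Lemma 4.** *If $C$ is settled, then for every cut $k$,*
$$\mathbb E_C\big[|g_k|\,;\,[\![r_{\mathbf f}>k]\!]\ne[\![r_*>k]\!]\big]\le\min\Big(\sum_{i\in N_k}\mathbb E_C[z_{i-1}-z_i\,;\,r_*=i],\ \frac12\Big)+11\eta .$$

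*Proof.* For $j\in J$, let $d_j$ be the value of $f_j$ at one fixed point of $C$. Then $|f_j-d_j|\le\alpha$ on $C$. Moreover $d_a\ge\eta$, $d_b\le-\eta$, and $|d_j|<\eta$ when $a<j<b$. We call the last kind of cut *inner*. Write $\mathbb E'[Z]=\mathbb E_C[\rho Z]$ and $W=\theta_b-\theta_a$.

*Step 1: the weight $\rho$ removes little mass.* Let $d=d_a-d_b\ge2\eta$. Since $1$ and $\rho$ pass, $|\mathbb E_C[(\Delta-d)h]|\le4\alpha$ for $h\in\{1,\rho\}$. By Lemma 2(a),
$$d\,\mathbb E_C[1-\rho]\le\mathbb E_C[\Delta(1-\rho)]+8\alpha\le(d+4\alpha)\frac\eta4+8\alpha\le d\eta .$$
Thus $\mathbb E_C[1-\rho]\le\eta$. Together with $|\mathbb E'[g_j-d_j]|\le2\alpha$, this gives, for $j\in J$,
$$|\mathbb E'g_j-d_j|\le2\eta,\qquad\text{and}\qquad|\mathbb E'g_j|\le2\eta\ \text{ if $j$ is inner.}\tag{3}$$

*Step 2: the width $W$ controls the scale.* Write $\ell_j=\langle\mathbf p_j,\mathbf v\rangle$, where $\|\mathbf p_j\|\le2U^2$. Define
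$$I_j=\mathbb E'[g_j\ell_j]=\mathbb E'\big[|g_j||\ell_j|\big],\qquad S=\max_{j\in J}\|A^{-\top}\mathbf p_j\|,\qquad e=2n\alpha S .$$
We have $\rho\ell_j=\langle A^{-\top}\mathbf p_j,\rho A\mathbf v\rangle$. The coordinates of $\rho A\mathbf v$ pass and $|f_j-d_j|\le\alpha$, so
$$0\le I_j\le d_j\,\mathbb E'\ell_j+e\qquad(j\in J).\tag{4}$$
Divide (4) by $|d_j|$ for $j=a,b$, and add. Since $\ell_a-\ell_b=W$,
$$I_a+I_b\le\frac{I_a}{d_a}+\frac{I_b}{|d_b|}\le W+\frac{2e}\eta .\tag{5}$$

For $j\in J$, we have $\Delta|\ell_j|\le|g_a|(|\ell_a|+W)+|g_b|(|\ell_b|+W)$. Therefore
$$\mathbb E_{\mu_C}\big[\rho|\ell_j|\big]=\frac{\mathbb E'[\Delta|\ell_j|]}{\mathbb E_C\Delta}\le\frac{3W+2e/\eta}\eta .$$
Also $14\kappa\|\mathbf p_j\|\le\frac1{K+2}\le W$. Lemma 2(b) now yields
$$S\le\frac{19\Lambda W}{\eta}+\frac{12\Lambda e}{\eta^2}.$$
Because $2n\alpha\Lambda=\eta^3/100$, it follows that $e\le0.19\eta^2W+0.12\eta e$. Hence $e\le\eta^2W/2$, and (5) becomes
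$$\frac{I_a}{d_a}+\frac{I_b}{|d_b|}\le(1+\eta)W.\tag{6}$$

By (4), $\mathbb E'\ell_a\ge-\eta W/2$ and $\mathbb E'\ell_b\le\eta W/2$. Thus $|\mathbb E'\ell_j|\le(1+\eta/2)W$ for $j\in J$. Using (4) and (6), we obtain
$$I_j\le2\eta W\ \text{ for inner }j\in J,\qquad I_j\le2W\ \text{ for all }j\in J.\tag{7}$$

*Step 3: one rank accounts for the regret.* Define
$$P_j=\mathbb E'[|g_j|;r_*>j],\qquad Q_j=\mathbb E'[|g_j|;r_*\le j],\qquad T_i=\mathbb E'[g_{i-1}-g_i;r_*=i].$$
By (1), $P_j$ and $Q_j$ are the $\mathbb E'$-means of the positive and negative parts of $g_j$. Hence $P_j$ is non-increasing in $j$, $Q_j$ is non-decreasing, and $P_j-Q_j=\mathbb E'g_j$. On $\{r_*=i\}$, both $|g_{i-1}|$ and $|g_i|$ are at most $g_{i-1}-g_i$.

We claim that
$$\min(P_k,Q_k)\le\sum_{i\in N_k}T_i+8\eta .\tag{8}$$
At least one of the following four cases holds.

(i) $b=a+1$. Put $i=b$. On $\{r_*\le a\}$ we have $|\ell_b|\ge W$, so (6) gives $\mathbb E'[|g_b|;r_*\le a]\le|d_b|+\eta$. Thus $Q_i\le T_i+|d_b|+\eta$, and (3) gives $P_i\le T_i+3\eta$. Symmetrically, $Q_{i-1}\le T_i+3\eta$.

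(ii) $b\ge a+2$ and $W_{a+1}\ge W/3$. Put $i=a+1$, which is an inner cut. On $\{r_*<i\}$ we have $|\ell_i|\ge W/3$, so (7) gives $\mathbb E'[|g_i|;r_*<i]\le6\eta$. Thus $Q_{i-1}\le6\eta$ and $Q_i\le T_i+6\eta$. By (3), $P_i\le T_i+8\eta$.

(iii) $b\ge a+2$ and $W_b\ge W/3$. Put $i=b$. The mirror image of (ii), with the inner cut $b-1$, gives $P_i\le6\eta$ and $Q_{i-1}\le T_i+8\eta$.

(iv) $b\ge a+2$ and $\theta_{b-1}-\theta_{a+1}\ge W/3$. By (7), $P_{b-1}\le\mathbb E'[g_{a+1};r_*>b-1]\le6\eta$. By (3), $Q_{b-1}\le8\eta$. Monotonicity gives $\min(P_k,Q_k)\le8\eta$ for every $k$, which proves (8) in this case.

In cases (i)–(iii), monotonicity gives $\min(P_k,Q_k)\le T_i+8\eta$. This proves (8) if $i\in N_k$. Suppose instead that $i\notin N_k$. In all three cases, $i-1,i\in J$ and $W\le3W_i$. By (7),
$$P_k\le\mathbb E'[g_i;r_*>k]\le\frac{I_i}{\theta_k-\theta_i}\le6\eta\qquad\text{if }k\ge i,$$
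$$Q_k\le\mathbb E'[|g_{i-1}|;r_*\le k]\le\frac{I_{i-1}}{\theta_{i-1}-\theta_k}\le6\eta\qquad\text{if }k<i .$$
So (8) holds. In addition, $\min(P_k,Q_k)\le\frac12$ because $P_k+Q_k\le1$.

*Step 4: the ranker nearly picks the better side.* If $k\le a$, the $\rho$-weighted regret of $r_{\mathbf f}$ on $C$ is $Q_k$. Here $f_k\ge\eta$ on $C$, so $P_k-Q_k\ge-\alpha$. If $k>a$, the weighted regret is $P_k$. Here $f_k<\eta$, so $P_k-Q_k\le\eta+\alpha$. In both cases, the weighted regret is at most $\min(P_k,Q_k)+2\eta$.

By Step 1, removing the weight adds at most $\eta$. Finally, $T_i\le\mathbb E_C[z_{i-1}-z_i;r_*=i]$. ∎

## 4 Boosting for Threshold Rankers

By Lemma 4, it suffices to settle the cells. A cell that is not settled supplies a function correlated with the residual $\mathbf z-\mathbf f$. We use that function as a base hypothesis.

### 4.1 Training Steps

Let $p=\eta/\Gamma$ and $\xi=\alpha p/3$.

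---

**Algorithm 1** BracketBoost

Initialize $f_1=\dots=f_{K-1}=0$. In each round:

1. Form the cells of $\mathbf f$ and estimate their probabilities within $p$. Keep the cells whose estimate is at least $2p$.
2. For each kept cell $C$, test the constant $1$.
3. For each kept cell $C$, apply Lemma 2 to $\mu_C$. Test $\rho$ and each coordinate of $\rho A\mathbf v$.
4. If no test has failed, return $r_{\mathbf f}$.

To *test* $h$ on $C$, estimate $\mathbb E[(z_k-f_k)h\,;\,C]$ within $\xi$ for each cut $k$. The test fails if some estimate exceeds $2\xi$ in absolute value. In that event, let $s$ be its sign, add $s\xi h[\![\mathbf x\in C]\!]$ to that $f_k$, project $\mathbf f(\mathbf x)$ onto $\mathcal M$, and begin a new round.

---

**Theorem 2.** *Algorithm 1 is an SQ algorithm with running time and inverse tolerance $\operatorname{poly}(D,B,K,1/\eta)$. Its output satisfies*
$$\operatorname{reg}_k(r_{\mathbf f})\le\min\Big(2\sum_{i\in N_k}\tau_i,\ \frac12\Big)+14\eta\qquad\text{for every cut }k.$$

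*Proof.* When a test fails, the true expectation has sign $s$ and magnitude above $\xi$. The additive update therefore lowers $\mathbb E\|\mathbf z-\mathbf f\|^2$ by at least $\xi^2$. The projection cannot raise it, since $\mathcal M$ is convex and contains $\mathbf z$. The initial value is at most $K-1$, so there are at most $K/\xi^2$ rounds.

The predictor is evaluated by replaying the updates, and each projection is an isotonic regression. A query $\psi$ to $\mu_C$ is the ratio
$$\frac{\mathbb E[(z_a-z_b)\psi;C]}{\mathbb E[z_a-z_b;C]}.$$
Kept cells have probability at least $p$, so a test that does not fail certifies that $h$ passes. In particular, the denominator above is at least $\eta p$ when step 3 is reached. Hence inverse-polynomial tolerance suffices.

At termination, every kept cell is settled. The other cells have total probability at most $3p\Gamma=3\eta$. Averaging Lemma 4 over the kept cells completes the proof. ∎

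### 4.2 Prediction Steps

The ranker $r_{\mathbf f}$ is a large ensemble. For prediction, it can be replaced by a single threshold ranker.

**Theorem 3.** *Given any ranker $\hat r$, a randomized SQ algorithm finds, with probability at least $0.99$, a threshold ranker $r$ with $\operatorname{reg}_k(r)\le\operatorname{reg}_k(\hat r)+\eta$ for all $k$. Its running time and inverse tolerance are polynomial in $D$, $B$, $K$, $1/\eta$ and the time to evaluate $\hat r$.*

*Proof.* Let $m=D+K-1$. View $\boldsymbol\omega\in\mathbb R^m$ as a direction followed by $K-1$ thresholds. Put $\boldsymbol\phi_k=(\mathbf x,-\mathbf e_k)$, where $\mathbf e_k$ is the $k$-th coordinate vector. Let $\mathcal B$ be the ball of radius $1/(4U(K+2))$ around the parameters in Lemma 1. Every $\boldsymbol\omega'\in\mathcal B$ has increasing thresholds and satisfies $g_k\langle\boldsymbol\omega',\boldsymbol\phi_k\rangle\ge0$.

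We maintain an ellipsoid $\{\mathbf o+R\mathbf u:\|\mathbf u\|\le1\}$ that contains $\mathcal B$, starting from the ball of radius $(K+1)U$ around the origin. We use the shallow-cut ellipsoid method [28, Section 3.3]. It needs a halfspace that contains $\mathcal B$ and whose boundary passes through some $\mathbf o+R\mathbf u$ with $\|\mathbf u\|\le\frac1{m+1}$. Given one, it produces a new enclosing ellipsoid whose volume is smaller by a factor $1-1/\operatorname{poly}(m)$. Only polynomially many such steps are possible.

In each step, draw $\mathbf u$ uniformly from $[-(m+1)^{-2},(m+1)^{-2}]^m$ and set $\boldsymbol\omega=\mathbf o+R\mathbf u$. Call $\mathbf x$ *marginal for $k$* if
$$|\langle\boldsymbol\omega,\boldsymbol\phi_k\rangle|<\beta\|R^\top\boldsymbol\phi_k\|.$$
For fixed $\mathbf x$ and $k$, this has probability at most $\beta(m+1)^3$, as seen by varying $\mathbf u$ along the largest coordinate of $R^\top\boldsymbol\phi_k$. By Markov's inequality, an inverse-polynomial $\beta$ ensures that, with probability $0.99$, the marginal inputs have mass at most $\eta/4$ for every step and every $k$.

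If the thresholds of $\boldsymbol\omega$ are out of order, a violated order constraint, translated to pass through $\boldsymbol\omega$, gives the required halfspace. Otherwise, $\boldsymbol\omega$ defines a threshold ranker $r$. Estimate each difference
$$\operatorname{reg}_k(r)-\operatorname{reg}_k(\hat r)=\mathbb E\big[z_k([\![\hat r>k]\!]-[\![r>k]\!])\big]$$
within $\eta/8$, and return $r$ if all estimates are at most $7\eta/8$.

If not, the difference exceeds $3\eta/4$ for some known $k$. Let $F$ be the set of inputs that are not marginal for $k$ and on which the two indicators disagree. Define
$$\mathbf G=\mathbb E\big[z_k\boldsymbol\phi_k/|\langle\boldsymbol\omega,\boldsymbol\phi_k\rangle|\,;\,F\big].$$
Then $\langle\mathbf G,\boldsymbol\omega\rangle\le-\eta/2$, whereas $\langle\mathbf G,\boldsymbol\omega'\rangle\ge0$ for all $\boldsymbol\omega'\in\mathcal B$.

The vector $R^\top\mathbf G$ is the mean of vectors of norm at most $1/\beta$, so we can compute an estimate $\mathbf H$ within distance $\eta/8$. Since $\|R^{-1}(\boldsymbol\omega'-\boldsymbol\omega)\|\le2$,
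$$\langle\mathbf H,R^{-1}(\boldsymbol\omega'-\boldsymbol\omega)\rangle\ge\eta/4>0\qquad\text{for all }\boldsymbol\omega'\in\mathcal B .$$
This gives the required halfspace through $\boldsymbol\omega$. ∎

### 4.3 Properties

To remove the polynomial dependence on $K$, we merge infrequent ranks. Merging can create a large total tie mass. By Lemma 3, however, each cut is affected by only a few of the merged ranks.

*Proof of Theorem 1.* Let $\eta=\epsilon/16$ and
$$L=2+\frac4\eta\ln\big(2U(15/\delta+2)\big).$$
Choose $\delta$ so that $\delta(L+1)\le\eta$. Since $L$ is logarithmic in $1/\delta$, some $\delta=1/\operatorname{poly}(D,B,1/\epsilon)$ works.

Let $\bar z_k=\mathbb Ez_k$. For each multiple $\lambda$ of $\delta/3$ in $(-1,1]$, run a binary search using estimates of $\bar z_k$ within $\delta/3$. It finds a rank $i$ with
$$\bar z_{i-1}\ge\lambda-\delta/3\qquad\text{and}\qquad\bar z_i<\lambda+\delta/3.$$
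Select the cuts $i-1$ and $i$. Together with $0$ and $K$, the selected cuts form a grid $j_0<\dots<j_N$ with $N\le15/\delta$.

Suppose that consecutive grid cuts $j<j'$ satisfy $\bar z_j-\bar z_{j'}>\delta$. Then some $\lambda$ lies strictly between $\bar z_{j'}+\delta/3$ and $\bar z_j-\delta/3$. The rank $i$ found for it satisfies $j\le i-1<i\le j'$. Hence $(j,j']=\{i\}$, and $i\in H$.

Now consider the $N$-rank problem given by $(z_{j_0},\dots,z_{j_N})$. The index of the block that contains $r_*(\mathbf x)$ is a threshold ranker satisfying (1). By the previous paragraph, each block is either a single rank of $H$ or has tie mass at most $\delta/2$. Theorems 2 and 3 with Lemma 3 give a threshold ranker $r'$ whose regret at each grid cut is at most
$$\min\Big(2\sum_{i\in H}\tau_i,\ \frac12\Big)+L\delta+15\eta .$$

Return $r=j_{r'}$. For a cut $k$ strictly between consecutive grid cuts $j<j'$, we have $[\![r>k]\!]=[\![r>j]\!]$ and $\mathbb E|g_k-g_j|\le\delta$. The last integrand in (2) is 1-Lipschitz in $g_k$. Thus $\operatorname{reg}_k(r)\le\operatorname{reg}_j(r)+\delta$, where $\operatorname{reg}_0=0$. The total additive error is at most $16\eta=\epsilon$. ∎

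On a continuous scale no rank is frequent, and the tie term disappears. For $0<q<1$, the quantile loss of a prediction $t$ is $q\max(y-t,0)+(1-q)\max(t-y,0)$.

**Corollary 1.** *Let $(\mathbf x,y)$ be distributed on $\mathcal X\times[0,1]$, and let the marginal distribution of $y$ have no atoms. Suppose that $u(\langle\mathbf w,\mathbf x\rangle)$ is a conditional $q$-quantile of $y$ for some unknown $\mathbf w$ and some unknown non-decreasing $u$. In time $\operatorname{poly}(D,B,1/\epsilon)$, with probability at least $0.9$, one can find a predictor of the same form whose expected quantile loss is within $\epsilon$ of the minimum over all functions.*

*Proof.* For $s\in[0,1]$, let $z_{(s)}=[\![y>s]\!]-(1-q)$. Its conditional mean is non-negative where the quantile exceeds $s$, and non-positive elsewhere. Define $\operatorname{reg}_{(s)}$ as in (2). The excess loss of a $[0,1]$-valued predictor is $\int_0^1\operatorname{reg}_{(s)}\,ds$.

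Take as cuts the points $0$, $1$, and $O(\delta^{-1}\ln\delta^{-1})$ sampled labels. With probability $0.99$, each interval between consecutive cuts contains $y$ with probability at most $\delta$. Take as ranks these left-open intervals, together with $(-\infty,0]$ and $(1,\infty)$. The two outer ranks have tie mass $0$, because the quantile lies in $(0,1)$ almost surely. Every other rank has tie mass at most $\delta/2$.

Apply Theorems 2 and 3, and predict the right endpoint of the chosen interval, clipped to $[0,1]$. As in the preceding proof, an inverse-polynomial $\delta$ gives $\operatorname{reg}_{(s)}\le\epsilon$ for every $s\in[0,1)$. ∎

Ties are also harmless when they can be broken in a consistent way.

**Corollary 2.** *For the absolute cost, suppose in addition that the distribution of $y$ given $\mathbf x$ depends only on $r_*(\mathbf x)$. Then $\operatorname{reg}_k\le\epsilon$ for all $k$ is achievable in time $\operatorname{poly}(D,B,\log K,1/\epsilon)$, whatever the value of $\tau$. The noise matrix may be unknown and singular, and its rows need not have unique medians.*

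*Proof.* Let $\tilde y=(y-\nu)/K$, with $\nu$ independent and uniform on $(0,1)$. Given $r_*(\mathbf x)=i$, the variable $\tilde y$ has a median in $[\frac{i-1}K,\frac iK]$ that depends only on $i$. Hence Corollary 1 applies with $q=\frac12$. Let $t$ be its predictor, and set $r=\max(1,\lceil Kt\rceil)$. Since $y>k$ exactly when $\tilde y>k/K$, we have $\operatorname{reg}_k(r)=2\operatorname{reg}_{(k/K)}(t)$. ∎

## 5 Lower Bounds

We now show that the tie term is necessary. Both theorems in this section use the absolute cost, and their notation is local.

### 5.1 Statistical Query Algorithms

**Theorem 4.** *Fix $K\ge5$ and $0<\tau\le\frac14$. For each large even $m$, there is a family of distributions that satisfy the Assumption with tie mass $\tau$, with $D=2^{O(\sqrt m\log^{3/2}m)}$ and $B=\operatorname{poly}(m)$, such that the following holds. Every SQ algorithm that makes at most $2^{m/8}$ queries of tolerance at least $2^{-m/8}$ has, on some member of the family and with probability $1-o(1)$,*
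$$\pi(r)-\pi(r_*)\ge2\tau(K-4)-o(1).$$

The quantity $2^{m/8}$ is superpolynomial in $D$ and $B$. Thus the best normalized regret that efficient SQ algorithms can guarantee, over distributions with tie mass at most $\tau$, tends to $\min(2\tau,\frac12)$ as $K\to\infty$.

*Proof.* Let $q\in[2^{m/2},2^{m/2+1}]$ be prime, and let $L=\lceil\sqrt{m\ln m}\rceil$. Represent residues modulo $q$ by the integers in $(-q/2,q/2)$. The family is indexed by the $2^{m-1}$ vectors $\mathbf s\in\{0,1\}^m$ of odd weight.

Draw a uniform residue vector $\mathbf a$ and a fair bit $\sigma$. Let $b$ be the residue
$$b_{\mathbf s,\sigma}(\mathbf a)\equiv\langle\mathbf s,\mathbf a\rangle+\sigma\,[\![\,|\langle\mathbf s,\mathbf a\rangle|\le Lq\,]\!].$$
The input $\mathbf x$ lists all monomials in $(\mathbf a,b)$ of degree at most $4L+2$. With probability $1-4\tau$, draw $y$ uniformly from $\{1,K\}$. Otherwise, draw it uniformly from $\{1,2\}$ if $\sigma=0$, and from $\{K-2,K\}$ if $\sigma=1$.

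*The optimal ranker.* Call an input *shifted* if $b\equiv\langle\mathbf s,\mathbf a\rangle+1$. On shifted inputs $\sigma=1$, and $K-1$ is a median of $y$. On the other inputs $\Pr[\sigma=1\mid\mathbf x]\in\{0,\frac12\}$, and $2$ is a median. Let $r_*$ take these two values.

The polynomial
$$-\prod_{|j|\le L}\big(b-\langle\mathbf s,\mathbf a\rangle-1-jq\big)^2$$
is linear in $\mathbf x$. It is zero on shifted inputs and at most $-1$ on the others. Thus $r_*$ is a threshold ranker. Its tie mass is $\Pr[y=2]=\tau$.

By Hoeffding's inequality, shifted inputs have probability $\frac12-o(1)$. On them, $g_k=4\tau$ for $2\le k\le K-3$, and $g_{K-2}=0$. So the constant ranker $2$ has regret $2\tau(K-4)-o(1)$.

*Correlations.* Let $F_{\mathbf s,\sigma}=q[\![b=b_{\mathbf s,\sigma}(\mathbf a)]\!]-1$, and take inner products under the uniform distribution on $(\mathbf a,b)$. Then $\|F_{\mathbf s,\sigma}\|^2=q-1$, and
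$$\langle F_{\mathbf s,\sigma},F_{\mathbf s',\sigma}\rangle=q\Pr[b_{\mathbf s,\sigma}=b_{\mathbf s',\sigma}]-1 .$$
For $\mathbf s\ne\mathbf s'$ and $\sigma=0$, this is zero.

For $\sigma=1$, we may assume that $s_i=1$ and $s_i'=0$ for some $i$. Fix all coordinates of $\mathbf a$ except $a_i$. Then $\gamma=b_{\mathbf s',1}(\mathbf a)$ is fixed, while $t=\langle\mathbf s,\mathbf a\rangle$ ranges over $q$ consecutive integers starting at some $t_0$. The equation
$$t+[\![|t|\le Lq]\!]\equiv\gamma$$
has at most two solutions, namely $t\equiv\gamma$ and $t\equiv\gamma-1$. Unless $\gamma\equiv0$, $1$ or $t_0$, these two candidates are adjacent integers with the same indicator, so exactly one is a solution.

Now $\langle\mathbf s',\mathbf a\rangle$ is uniform modulo $q$ because $\mathbf s'\neq0$. So is $\langle\mathbf s',\mathbf a\rangle-t_0$, because $\mathbf s$ and $\mathbf s'$ differ in a second coordinate. The exceptions therefore have probability at most $5/q$, and $|\langle F_{\mathbf s,1},F_{\mathbf s',1}\rangle|\le5/q$. For either $\sigma$, the Gram matrix has operator norm at most $q+5\cdot2^{m-1}/q$.

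*Queries.* Let $\mathcal P_0$ be the distribution in which $(\mathbf a,b)$ is uniform and independent of $(\sigma,y)$. For a query $\psi$, let $\psi_\sigma(\mathbf a,b)$ be its average over $y$ given $\sigma$. Its means under $\mathbf s$ and under $\mathcal P_0$ differ by $\frac12\sum_\sigma\langle\psi_\sigma,F_{\mathbf s,\sigma}\rangle$. The mean square of this difference over $\mathbf s$ is at most
$$q/2^{m-1}+5/q\le9\cdot2^{-m/2}.$$
Hence the difference exceeds $2^{-m/8}$ for at most a $9\cdot2^{-m/4}$ fraction of the vectors $\mathbf s$.

Answer all queries according to $\mathcal P_0$, and treat the normalized cost of the output as one more query. For a random $\mathbf s$, all these answers are valid with probability $1-o(1)$. Under $\mathcal P_0$, the constant $2$ is optimal, and its cost is the same under every $\mathbf s$. Thus the output improves on that constant by at most $(K-1)2^{-m/8}$. Averaging over $\mathbf s$ proves the theorem. ∎

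### 5.2 General Algorithms

Call a distribution of $(\mathbf x,\sigma)$ with $\sigma\in\{0,1\}$ a *Massart problem* if some halfspace $h$ is an optimal classifier. Assume that Learning with Errors in dimension $d$ cannot be solved in time $2^{d^{1-\Omega(1)}}$. Diakonikolas et al. [13] showed that there is then a constant $c_0>0$ such that no polynomial-time algorithm reaches error below $c_0$ on all Massart problems whose optimal error is $o(1)$. Their instances have real coordinates, and the next theorem concerns learners that accept the same inputs.

**Theorem 5.** *Under this assumption, for fixed $K\ge4$ and $0<\tau\le\frac12$, no polynomial-time algorithm guarantees*
$$\pi(r)-\pi(r_*)\le c_0\tau(K-3)$$
*on all distributions that satisfy the Assumption with tie mass at most $\tau$.*

*Proof.* Given a Massart example, draw $y$ uniformly from $\{1,K\}$ with probability $1-2\tau$. Otherwise, draw it uniformly from $\{1,2\}$ if $\sigma=0$, and from $\{K-1,K\}$ if $\sigma=1$. The threshold ranker that predicts $2$ where $h=0$ and $K-1$ where $h=1$ is optimal, and its tie mass is at most $\tau$.

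For each of the $K-3$ cuts $2\le k\le K-2$, $\operatorname{reg}_k(r)$ equals $2\tau$ times the excess error of $[\![r>k]\!]$ on the Massart problem. The stated guarantee would make one of these excess errors at most $c_0/2$. Choosing the cut on a validation set would then contradict [13]. ∎

Two examples relate these results to the equivalence in [1].

First, every Massart problem is a cut of an easy ordinal problem. Take $K=6$ and write $\lambda=\Pr[\sigma=1\mid\mathbf x]$. Where $h=0$, give the ranks $1,3,6$ the probabilities $\frac12,\frac12-\lambda,\lambda$. Where $h=1$, give the ranks $1,4,6$ the probabilities $1-\lambda,\lambda-\frac12,\frac12$. Then $r_*=2+3h$ is optimal, $\tau=0$, and the third cut is the original problem. Theorem 1 solves this cut to regret $\epsilon$ from the ordinal labels, although it is intractable from its own binary labels.

Second, convexity cannot be weakened to the V-shaped condition of [1, Theorem 3]. On six ranks, the cost $\mathbf c[k]=\big|[\![k>3]\!]-\sigma\big|$ and its conditional mean are both V-shaped. The optimal ranker $2+3h$ again has $\tau=0$. Yet minimizing this cost is exactly the Massart problem.

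## 6 Conclusion

We introduced the bracketing technique and used it to learn threshold rankers in polynomial time, assuming only that such a ranker is optimal. The normalized regret is at most $\min(2\tau,\frac12)+\epsilon$. This is asymptotically optimal for statistical query algorithms, and under a lattice assumption no algorithm improves the dependence on $\tau$ by more than a constant factor. The tie term vanishes on continuous scales, which gives an efficient algorithm for monotone single-index quantile regression under arbitrary input-dependent noise. An ordinal problem can therefore be tractable even when it contains an intractable binary problem.

The polynomial in Theorem 1 has a large degree, and we have not tried to reduce it. It also remains open whether the exact constant 2 in the lower bound extends beyond statistical query algorithms.
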